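# Multiple testing across subgroups with covariate-adaptive randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Disjoint subgroups of a trial share no patients, so it is natural to adjust their p-values by procedures derived for independent tests. Under covariate-adaptive randomization, however, the subgroup estimators can be correlated. We ask which adjustments remain asymptotically valid for a fixed number of subgroups. We consider schemes, such as stratified block randomization, whose stratum imbalances are asymptotically independent, normal, and no more variable than under simple randomization. We show that the attainable covariance matrices are exactly those that are strictly diagonally dominant after rescaling. We then prove that the Simes inequality holds for every centered Gaussian vector whose covariance matrix is dominated by the identity, in every dimension, at every level $\alpha\le0.05$, and for one-sided or two-sided tests. At these levels, the Hochberg and Hommel procedures applied to the usual subgroup tests therefore control the familywise error rate. In contrast, the Benjamini–Hochberg procedure applied to the same tests can fail under local alternatives with many subgroups. For one-sided tests it can fail at every level below $1/2$. For either type of test, its worst-case false discovery rate is at least $\{2-o(1)\}\alpha$ as $\alpha\to0$.

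## 1. Introduction

Reports of randomized trials routinely show the treatment effect at each level of a baseline covariate. Claims about individual subgroups then require an adjustment for multiplicity. Under simple randomization, the estimators for different levels are asymptotically independent. This justifies the test of Simes (1986), the procedures of Hochberg (1988) and Hommel (1988) for the familywise error rate (FWER), and the procedure of Benjamini and Hochberg (1995) for the false discovery rate (FDR).

Most trials use covariate-adaptive randomization instead. Under stratified schemes, the usual test of the overall effect is conservative (Shao et al., 2010; Bugni et al., 2018). Zhang and Ma (2023) established the same for the usual interaction tests, and constructed modified and stratified-adjusted tests that attain the nominal level. They also found that estimators for disjoint subgroups can be correlated when the covariate is not used for stratification. They mentioned multiple comparisons as a possible application of their work, but did not study them.

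Conservativeness of each test justifies the Bonferroni adjustment, but not the four procedures above. A conservative covariance matrix suffices when the acceptance region is convex and symmetric (Anderson, 1955), or convex with probability at least one half (Fogarty, 2026). The acceptance region of the Simes test is not convex, even for two hypotheses.

The literature on dependent p-values does not settle the matter either. The Simes inequality holds under positive dependence (Sarkar, 1998; Benjamini and Yekutieli, 2001) and for further classes of two-sided Gaussian tests (Zhang, 2026). It can fail for negatively correlated one-sided tests (Hochberg and Rom, 1995). For Gaussian statistics with nonpositive correlations, Chi et al. (2025) bounded the size by $\alpha+2\alpha^2+6\alpha^3$ when $\alpha\le0.1$. For arbitrary correlations, Wei (2026) obtained $e\alpha$ for two-sided and $2e\alpha$ for one-sided tests; see also Lyu and Wang (2026). Dobriban (2026) and Lei (2026) showed that the Benjamini–Hochberg (BH) procedure can fail when many Gaussian statistics share a common factor.

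In this study, we determine which dependence structures the randomization can create and which of the four procedures withstand them. Every pattern of correlation signs can occur, but a strong common factor cannot. Our main result is a Simes inequality at levels $\alpha\le0.05$ that needs only a covariance matrix dominated by the identity. It has no remainder term and no condition on the signs of the correlations. It validates the Simes, Hochberg, and Hommel procedures for the usual tests. The BH procedure behaves differently: replacing simple randomization by stratified block randomization can make it invalid, although the covariance estimator remains conservative.

Section 2 introduces the framework, and Section 3 characterizes the dependence between subgroups. Sections 4 and 5 treat the FWER and the FDR. Section 6 gives recommendations and open questions. Proofs are in the Appendix.

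## 2. Framework and notation

We use the framework of Zhang and Ma (2023). The vectors $(Y_i(1),Y_i(0),S_i,X_i)$, $i=1,\dots,n$, are independent and identically distributed. Here $Y_i(a)$ is a potential outcome, $S_i$ is a stratum label with finitely many values, and $X_i\in\{0,\dots,K\}$ defines the subgroups. The probabilities $p(s)=\operatorname{pr}(S=s)$ and $p_x=\operatorname{pr}(X=x)$ are positive. Let $A_i\in\{0,1\}$ be the assignment, $\pi\in(0,1)$ the target treatment proportion, and $D_n(s)=\sum_i(A_i-\pi)I(S_i=s)$. Write $\mu_{ax}=E\{Y(a)\mid X=x\}$ and $\tau_x=\mu_{1x}-\mu_{0x}$.

**Assumption 1.** Each $Y(a)$ has a finite second moment. For each $a$ and $x$, $\operatorname{var}\{Y(a)\mid S=s,X=x\}>0$ in some cell $(s,x)$ of positive probability.

**Assumption 2.** Given all stratum labels, the assignments are independent of the potential outcomes and covariates.

**Assumption 3.** Given the stratum labels, the variables $n^{-1/2}D_n(s)$ converge jointly in distribution, almost surely, to independent $N\{0,p(s)q(s)\}$ variables, where $0\le q(s)\le\pi(1-\pi)$.

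Simple randomization has $q(s)=\pi(1-\pi)$, and stratified block randomization has $q(s)=0$. Assumption 3 does not cover minimization.

We need the following results of Zhang and Ma (2023, Theorems 11–15 and the proof of Lemma 8). Let $\hat\tau$ be the vector of subgroup differences in means. Under Assumptions 1–3, $\sqrt n(\hat\tau-\tau)\to N(0,\Sigma)$ in distribution. The usual heteroscedasticity-robust covariance estimator $\hat\Sigma_{hc}$ is diagonal and converges in probability to a matrix $\Sigma_{hc}$. The stratified-adjusted estimator, which post-stratifies on $S$ within each subgroup, is asymptotically normal with a diagonal covariance matrix $\Sigma_{strat}$. Its $x$th diagonal entry is

$$
\frac1{p_x}E\left[\frac{\operatorname{var}\{Y(1)\mid S,X\}}{\pi}+\frac{\operatorname{var}\{Y(0)\mid S,X\}}{1-\pi}+\big[E\{Y(1)-Y(0)\mid S,X\}-\tau_x\big]^2\;\Big|\;X=x\right]>0 .
$$

Put $c_{sx}=\operatorname{pr}(X=x\mid S=s)$,

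$$
u_{sx}=\frac1{p_x}E\left\{\frac{Y(1)-\mu_{1x}}{\pi}+\frac{Y(0)-\mu_{0x}}{1-\pi}\;\Big|\;S=s,X=x\right\},
$$

and $b_s=(c_{sx}u_{sx})_{x}$, with $u_{sx}=0$ for empty cells. Then

$$
\Sigma_{hc}-\Sigma=\sum_sp(s)\{\pi(1-\pi)-q(s)\}\,b_sb_s^{\mathrm T},\tag{1}
$$

$$
\Sigma_{hc}-\Sigma_{strat}=\pi(1-\pi)\sum_sp(s)\operatorname{diag}(c_{sx}u_{sx}^2).\tag{2}
$$

The *usual* subgroup statistic is $T_x=\sqrt n\,\hat\tau_x/\hat\Sigma_{hc,xx}^{1/2}$. The *modified* statistic uses a consistent estimator of $\Sigma_{xx}$ instead. The *stratified-adjusted* statistic is the consistently studentized stratified-adjusted estimator.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. A statistic with value $y$ has p-value $P(y)=\bar\Phi(y)$ for the one-sided hypothesis $\tau_x\le0$, and $P(y)=2\bar\Phi(|y|)$ for the two-sided hypothesis $\tau_x=0$. All tests in a family are of the same type.

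For ordered p-values $P_{(1)}\le\dots\le P_{(m)}$, let $R$ be the largest $k$ with $P_{(k)}\le k\alpha/m$, or zero if there is none.

- The Simes test rejects the intersection of the hypotheses if $R\ge1$.
- The Hommel procedure rejects a hypothesis if the Simes test rejects every subfamily containing it.
- The Hochberg procedure rejects the first $k$ hypotheses, where $k$ is the largest index with $P_{(k)}\le\alpha/(m-k+1)$.
- The BH procedure rejects the first $R$ hypotheses.

## 3. Dependence between subgroups

We first identify all possible values of $\Sigma$.

**Theorem 1.** *A symmetric matrix $V$ equals $\Sigma$ for some population and randomization scheme satisfying Assumptions 1–3 if and only if there are positive numbers $\gamma_0,\dots,\gamma_K$ such that*

$$
V_{xx}\gamma_x>\sum_{y\ne x}|V_{xy}|\gamma_y\qquad(x=0,\dots,K).\tag{3}
$$

*Every such matrix is attained under stratified block randomization with $\pi=1/2$.*

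Exchanging the assignments of two patients in a stratum affects at most two subgroups. Accordingly, $\Sigma$ is a sum of matrices $vv^{\mathrm T}$ in which each $v$ has at most two nonzero entries. The link between such sums and diagonal dominance is due to Boman et al. (2005).

**Remark 1.** Condition (3) permits every pattern of signs. It also implies that the correlation matrix has eigenvalues at most 2, because $vv^{\mathrm T}\preceq2\operatorname{diag}(v_x^2)$ for each $v$ above. Negative correlation arises in the simplest setting. If $X$ is independent of $S$ and the two act additively on the mean outcomes, then $b_s$ is a multiple of $(1,\dots,1)^{\mathrm T}$. By (1), all covariances are then equal and nonpositive.

**Remark 2.** The modified statistics have unit limiting variances, and for two subgroups Theorem 1 permits any correlation in $(-1,1)$. Suppose both effects are zero and the tests are one-sided. All four procedures then make an error exactly when the Simes test rejects. With $z_k=\bar\Phi^{-1}(k\alpha/2)$, the derivative of this limiting probability in the correlation, at zero, is $\phi(z_2)\{\phi(z_2)-2\phi(z_1)\}$. This is negative because $\phi/\bar\Phi$ is increasing. Thus, the counterexample of Hochberg and Rom (1995) occurs for the modified tests. The excess is small: their example has size about $0.0501$ at level $0.05$.

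## 4. Familywise error rate of the usual tests

### 4.1 Simes inequality under a dominated covariance matrix

By (1), the centered usual statistics have limiting covariance matrix

$$
\Gamma=\Sigma_{hc}^{-1/2}\Sigma\,\Sigma_{hc}^{-1/2}\preceq I .
$$

The next theorem shows that this property alone is sufficient.

**Theorem 2.** *Let $0<\alpha\le0.05$, $m\ge1$, and $Z\sim N(0,\Gamma)$ with $\Gamma\preceq I_m$. For the one-sided or two-sided p-values $P(Z_1),\dots,P(Z_m)$,*

$$
\operatorname{pr}\left\{P_{(k)}\le\frac{k\alpha}{m}\text{ for some }k\right\}\le\alpha-\frac{\alpha(1-19\alpha)}{m}\sum_{i=1}^m\big(1-\Gamma_{ii}^{5/3}\big).
$$

*In particular, the probability is at most $\alpha$, with equality only if $\Gamma=I_m$.*

Since the Simes test is exact at $\Gamma=I_m$, a bound with a fixed remainder cannot yield this result. Nor can one rescale to unit variances, by Remark 2. The proof uses the fact that, when $\Gamma\preceq I_m$, two coordinates can be correlated only if both have lost variance. We bound the inflation caused by each pair and show that the lost variance more than offsets it.

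### 4.2 Subgroup tests and interaction test

**Theorem 3.** *Under Assumptions 1–3, let $0<\alpha\le0.05$. Apply the Hochberg or Hommel procedure to the usual one-sided or two-sided subgroup tests. Whichever hypotheses are true,*

$$
\limsup_{n\to\infty}\mathrm{FWER}\le\alpha .
$$

*The Simes test of any set of true hypotheses also has asymptotic level at most $\alpha$.*

Theorem 2 applies to interaction contrasts as well. Let $\hat\omega_x=1/\hat\Sigma_{hc,xx}$ and $\hat\omega_{<k}=\sum_{x<k}\hat\omega_x$. Define

$$
T_k^{\rm int}=\frac{\sqrt n\,\big(\hat\tau_k-\sum_{x<k}\hat\omega_x\hat\tau_x/\hat\omega_{<k}\big)}{(1/\hat\omega_k+1/\hat\omega_{<k})^{1/2}}\qquad(k=1,\dots,K).
$$

These weighted Helmert statistics compare each level with the preceding ones. Their squares sum to the usual Wald statistic for interaction.

**Theorem 4.** *Under Assumptions 1–3, let $0<\alpha\le0.05$ and $\tau_0=\dots=\tau_K$. The one-sided or two-sided Simes test based on $T_1^{\rm int},\dots,T_K^{\rm int}$ has limiting rejection probability at most $\alpha$.*

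## 5. False discovery rate of the usual tests

When all hypotheses are true, the FDR of the BH procedure equals the rejection probability of the Simes test, so Theorem 3 applies. Otherwise, the FDR also depends on the statistics for the false hypotheses.

We consider local alternatives obtained by adding $n^{-1/2}\delta_X$ to $Y(1)$ in a population with $\tau=0$. Let $\mathrm{FDR}^*(\alpha)$ be the supremum of the limiting FDR of the BH procedure, applied to the usual tests under stratified block randomization with $\pi=1/2$. The supremum is over $K$, $\delta$, and populations satisfying Assumption 1, all held fixed as $n\to\infty$. Under simple randomization, the corresponding supremum is $\alpha$.

**Theorem 5.** *(i) For one-sided tests, $\mathrm{FDR}^*(\alpha)>\alpha$ for every $\alpha\in(0,1/2)$.*

*(ii) For one-sided or two-sided tests, $\liminf_{\alpha\to0}\mathrm{FDR}^*(\alpha)/\alpha\ge2$.*

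If the strata explain nearly all outcome variation in a subgroup, its usual statistic is nearly constant. The fluctuation that remains can still be strongly correlated with the errors in other subgroups. When the p-value lies next to a BH threshold, this fluctuation changes the number of discoveries. Adversarial placement of non-null p-values also underlies the examples of Su (2018) and Lei (2026). Here it is achieved subject to both (3) and $\Gamma\preceq I$.

**Remark 3.** The examples use many subgroups and finely tuned effects. They exclude a general guarantee, but do not suggest substantial inflation in a typical trial.

## 6. Discussion

We examined four multiplicity adjustments under covariate-adaptive randomization. The table summarizes their asymptotic behavior for one-sided tests at levels $\alpha\le0.05$, under Assumptions 1–3. The last row follows from the asymptotic independence established by Zhang and Ma (2023).

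| Subgroup tests | Simes, Hochberg, Hommel | BH |
|---|---|---|
| Usual | Valid | Can fail |
| Modified | Can fail | Can fail |
| Stratified-adjusted | Valid | Valid |

When patient-level data are available, these results give a further reason to use the stratified-adjusted tests. When only the usual estimates and standard errors are available, as in a published forest plot, the Hochberg and Hommel procedures can be applied at these levels without knowing the strata. Correcting the standard errors while ignoring the covariances removes this guarantee.

Several questions remain. The restriction $\alpha\le0.05$ comes from the constants in our proof, and we do not know the largest admissible level. We also do not know whether the constant 2 in Theorem 5 is sharp. Finally, contrasts with a common reference level are correlated even under simple randomization, and Theorem 4 does not cover them.

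## Appendix A. Notation used in the proofs

Let $\nu=1$ for one-sided tests and $\nu=2$ for two-sided tests. Put $\theta=\alpha/(\nu m)$ and $z_k=\bar\Phi^{-1}(k\theta)$. Let $E_k$ denote expectation under the law of a standard normal variable $G$ conditioned on $G\ge z_k$. For $k\ge2$, define

$$
w_k(z)=\operatorname{pr}(G>z\mid G\ge z_{k-1})-\operatorname{pr}(G>z\mid G\ge z_k).
$$

This function is nonnegative and vanishes below $z_k$. For smooth $g$ with bounded derivative, $E_kg-E_{k-1}g=-\int g'w_k$.

The normal hazard $h=\phi/\bar\Phi$ satisfies $0<h'<1$ and $E(G\mid G\ge z)=h(z)$. Since $\int_{z_l}^{z_1}h=\log l$,

$$
\phi(z_l)\sum_{k=2}^l\int w_k=\phi(z_l)\{h(z_1)-h(z_l)\}\le l\theta\,h(z_l)(z_1-z_l)\le\theta\,l\log l.\tag{4}
$$

Let $R_i$ be the value of $R$ when $P_i$ is replaced by zero. Thus, $R_i$ is the largest $k\le m$ such that at least $k-1$ other p-values are at most $k\alpha/m$. We use the identity of Benjamini and Yekutieli (2001): if $I_0$ indexes the true hypotheses, the FDR of the BH procedure is

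$$
\sum_{i\in I_0}\sum_{k=1}^m\frac1k\operatorname{pr}(P_i\le k\alpha/m,\ R_i=k).\tag{5}
$$

When all hypotheses are true, (5) is the rejection probability of the Simes test.

## Appendix B. Proof of the main results

### B.1 Proof of Theorem 1

Let $\mathbf e_x$ denote the coordinate vectors. Since $\sum_xc_{sx}=1$,

$$
\operatorname{diag}(c_{sx}u_{sx}^2)-b_sb_s^{\mathrm T}=\sum_{x<y}c_{sx}c_{sy}v_{sxy}v_{sxy}^{\mathrm T},\qquad v_{sxy}=u_{sx}\mathbf e_x-u_{sy}\mathbf e_y .
$$

Subtracting (1) from (2) gives

$$
\Sigma=\Sigma_{strat}+\sum_sp(s)q(s)\operatorname{diag}(c_{sx}u_{sx}^2)+\sum_sp(s)\{\pi(1-\pi)-q(s)\}\sum_{x<y}c_{sx}c_{sy}v_{sxy}v_{sxy}^{\mathrm T}.\tag{6}
$$

Let $\Sigma^c$ have the diagonal of $\Sigma$ and off-diagonal entries $-|\Sigma_{xy}|$. For $\gamma\ge0$, the triangle inequality and $(|u_{sx}|\gamma_x-|u_{sy}|\gamma_y)^2\ge0$ give $\gamma^{\mathrm T}\Sigma^c\gamma\ge\gamma^{\mathrm T}\Sigma_{strat}\gamma$. For general $\gamma$, taking absolute values of the entries does not increase $\gamma^{\mathrm T}\Sigma^c\gamma$. Hence, $\Sigma^c$ is positive definite, and the unique minimizer of $\gamma^{\mathrm T}\Sigma^c\gamma-2\sum_x\gamma_x$ is nonnegative. It satisfies $\Sigma^c\gamma=(1,\dots,1)^{\mathrm T}$, which implies $\gamma_x>0$ and (3).

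Conversely, suppose that (3) holds. For $x<y$, put

$$
v_{xy}=|V_{xy}|^{1/2}\big\{(\gamma_y/\gamma_x)^{1/2}\mathbf e_x+\operatorname{sgn}(V_{xy})(\gamma_x/\gamma_y)^{1/2}\mathbf e_y\big\}.
$$

Then $V-\sum_{x<y}v_{xy}v_{xy}^{\mathrm T}$ is diagonal with positive diagonal entries, and Lemma 1 provides the population. ∎

### B.2 Proof of Theorem 2

We may assume that $\Gamma$ is nonsingular. Otherwise, use $(1-\eta)\Gamma+\eta I$ and let $\eta\downarrow0$. The rejection probability converges, because the boundary of the rejection region lies in the hyperplanes $|y_i|=z_k$, which are null under every centered Gaussian law.

Because $\alpha\le0.05$, we have $z_m\ge1.644$. Thus, $z_m^2\ge2.7$ and $zh(z)\ge10/3$ for $z\ge z_m$. Write $L_i=1-\Gamma_{ii}^{5/3}$.

*Step 1: the effect of the lost variance.* Fix $i$, let $\sigma^2=\Gamma_{ii}$, and define

$$
r(z)=\sigma^{-1}\exp\{-(\sigma^{-2}-1)z^2/2\},\qquad Q_k(z)=\operatorname{pr}(R_i\ge k\mid Z_i=z).
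$$

The density of $Z_i$ is $r\phi$, and $r'\le0$ on $[0,\infty)$. The functions $Q_k$ are smooth with bounded derivatives, and $Q_1=1$, $Q_{m+1}=0$. For two-sided tests, the two tails contribute equally to (5), by symmetry. The $i$th term of (5) is therefore $(\alpha/m)t_i$, where

$$
t_i=\sum_{k=1}^mE_k\{r(Q_k-Q_{k+1})\}=E_1r-\sum_{k=2}^m\int(rQ_k)'w_k .
$$

Using $-r'Q_k\le-r'$ and telescoping, we obtain

$$
t_i\le E_mr+\sum_{k=2}^m\int(-rQ_k')w_k.\tag{7}
$$

Since $d\log\bar\Phi(z)/d\log z=-zh(z)$,

$$
E_mr=\bar\Phi(z_m/\sigma)/\bar\Phi(z_m)\le\sigma^{10/3}=1-L_i.\tag{8}
$$

*Step 2: the derivative of $Q_k$.* Given $Z_i=z$, the other coordinates have a fixed nonsingular covariance matrix and means $\beta_jz$, where $\beta_j=\Gamma_{ij}/\Gamma_{ii}$. Let $N_{jl}$ count the p-values, other than $P_i$ and $P_j$, that are at most $l\alpha/m$.

Consider $I(R_i\ge k)$ as a function of $Z_j$. It can jump upward only at the points $z_l$, and downward only at the points $-z_l$, where $l\ge k$. Either jump requires $N_{jl}=l-2$. The derivative of its expectation with respect to the mean of $Z_j$ is a sum over these points. Each term is the conditional density $f_j(\cdot\mid z)$ of $Z_j$ times the conditional expectation of the jump.

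Set $\epsilon_j=-\operatorname{sgn}(\beta_j)$. After multiplication by $\beta_j$, only the terms at $\epsilon_jz_l$ can be negative. Hence,

$$
-Q_k'(z)\le\sum_{j\ne i:\,\beta_j\ne0}\ \sum_{l=k}^m|\beta_j|\,f_j(\epsilon_jz_l\mid z)\,H_{jl}(z),\tag{9}
$$

where $H_{jl}(z)=\operatorname{pr}(N_{jl}\ge l-2\mid Z_i=z,\ \epsilon_jZ_j=z_l)$.

Fix $j$, and let $\Omega=I+M$ be the inverse covariance matrix of $(Z_i,\epsilon_jZ_j)$. Then $M\succeq0$, $M_{12}>0$, and $|\beta_j|=M_{12}/\Omega_{22}$. With $\Delta=(z,z_l)M(z,z_l)^{\mathrm T}$, the bivariate normal density gives

$$
r(z)f_j(\epsilon_jz_l\mid z)=\phi(z_l)(\det\Omega)^{1/2}e^{-\Delta/2}.\tag{10}
$$

Put $v=M_{11}+M_{22}+2M_{12}$. All entries of $M$ are nonnegative, so $\Delta\ge2.7v$ for $z\ge z_m$.

*Step 3: a bound that decays in $l$.* Let $p_*=e^2l\alpha/m<1$. On $\mathbb R^{m-2}$, define

$$
F(y)=\prod_a\max\big[1,\{p_*/P(y_a)\}^{1/2}\big].
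$$

The function $-\log P$ is convex for both types of test, so $F$ is log-convex. It satisfies the growth condition of Lemma 2 by the normal tail estimate. Under the standard normal law, the p-values are independent and uniform, so the mean of $F$ is $(1+p_*)^{m-2}\le e^{0.37l}$.

Evaluated at the coordinates other than $i$ and $j$, $F$ is at least $e^{l-2}$ whenever $N_{jl}\ge l-2$. Markov's inequality and Lemma 2 give $e^{-\Delta/2}H_{jl}(z)\le e^{2-0.63l}$. Since also $H_{jl}\le1$,

$$
e^{-\Delta/2}H_{jl}(z)\le\min(e^{-1.35v},e^{2-0.63l})\qquad(z\ge z_m).\tag{11}
$$

*Step 4: summation over pairs.* Define

$$
\Psi(v)=\sum_{l=2}^\infty l\log l\,\min(e^{-1.35v},e^{2-0.63l}).
$$

Insert (8)–(11) into (7), interchange the sums over $k$ and $l$, and apply (4). This yields

$$
t_i\le1-L_i+\theta\sum_{j\ne i:\,\beta_j\ne0}\frac{M_{12}(\det\Omega)^{1/2}}{\Omega_{22}}\Psi(v),
$$

where $M$, $\Omega$, and $v$ depend on $(i,j)$. Reversing the pair only interchanges the diagonal entries of $M$. By Lemma 3, the summands for $(i,j)$ and $(j,i)$ add to at most $19(L_i+L_j)$. Therefore,

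$$
\sum_it_i\le m-\{1-19\theta(m-1)\}\sum_iL_i\le m-(1-19\alpha)\sum_iL_i .
$$

Multiplying by $\alpha/m$ proves the bound. If every $L_i$ is zero, then $I-\Gamma$ is positive semi-definite with zero diagonal, so $\Gamma=I$. ∎

### B.3 Proof of Theorem 3

Suppose that there are $m_0\ge1$ true hypotheses. A false rejection by the Hommel procedure implies that the Simes test rejects their intersection. The same holds for the Hochberg procedure. Indeed, if it rejects $k$ hypotheses, of which $j\ge1$ are true, then $m_0-j\le m-k$. The $j$th smallest null p-value is then at most $\alpha/(m_0-j+1)\le j\alpha/m_0$.

For any set of true hypotheses, replace $T_x$ by $\sqrt n(\hat\tau_x-\tau_x)/\hat\Sigma_{hc,xx}^{1/2}$. This does not increase any of their p-values. By (1), the resulting vector converges to a centered Gaussian vector with covariance matrix dominated by the identity. The Simes rejection region is a continuity set, so Theorem 2 gives the result. ∎

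### B.4 Proof of Theorem 4

The contrast vectors in $T_k^{\rm int}$ have entries summing to zero, so $\hat\tau$ can be replaced by $\hat\tau-\tau$. They converge in probability to vectors $a_k$ supported on $\{0,\dots,k\}$. For $k'>k$, the vector $\Sigma_{hc}a_{k'}$ is constant on this support, and hence $a_k^{\mathrm T}\Sigma_{hc}a_{k'}=0$.

Let $C$ have rows $a_k^{\mathrm T}/(a_k^{\mathrm T}\Sigma_{hc}a_k)^{1/2}$. The statistics converge to $N(0,C\Sigma C^{\mathrm T})$, and $C\Sigma C^{\mathrm T}\preceq C\Sigma_{hc}C^{\mathrm T}=I$. Theorem 2 applies. ∎

### B.5 Proof of Theorem 5

*Reduction to an idealized model.* We call the false hypotheses switches. Let $\xi_t$ be finitely many independent standard normal variables, each attached to one true hypothesis and one switch. A true hypothesis $i$ has statistic $Z_i=\sum a_t\xi_t$, with unit variance. A switch $j$ has a nondegenerate input $U_j=\sum a_t'\xi_t$. Each sum is over the attached variables.

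Switch $j$ also has a rank $k_j<m$ and a cutoff $c_j$, and it is *on* if $U_j>c_j$. Its p-value lies in $((k_j-1)\alpha/m,\,k_j\alpha/m]$ when it is on, and in the next interval of this grid when it is off. We claim that, for $\alpha<1/2$, $\mathrm{FDR}^*(\alpha)$ is at least the FDR in any such model.

Apply Lemma 1 with $\Lambda=\lambda I$ and $\lambda_t=\lambda$, taking $x_t$ to be the true hypothesis and $y_t$ the switch. As $\lambda\to0$, we have $\Sigma_{hc,ii}\to1$ for true hypotheses and $\eta_j=\Sigma_{hc,jj}^{-1/2}\to0$ for switches.

A local alternative shifts $\sqrt n\hat\tau$ by $\delta$ and leaves $\hat\Sigma_{hc}$ unchanged. We can therefore choose $\delta$ so that, as $n\to\infty$, the usual statistics converge jointly to

$$
\Sigma_{hc,ii}^{-1/2}(Z_i+\lambda^{1/2}\varepsilon_i),\qquad z_{k_j}+\eta_j(U_j-c_j+\lambda^{1/2}\varepsilon_j).
$$

Here the $\varepsilon$'s are further independent standard normal variables, $\delta_i=0$, and $\delta_j>0$ for small $\lambda$. The false discovery proportion is bounded and depends only on the grid intervals containing the p-values. Letting first $n\to\infty$ and then $\lambda\to0$ proves the claim.

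*Part (i).* Take $m-1$ true hypotheses and one switch of rank 2, which is on when $\sum_iZ_i<c$. Fix $i$, let $B$ be the sum of the other null statistics, and let $\mathcal E=\{R_i\le2\}$. This event states that the $k$th smallest of the other null p-values exceeds $(k+2)\theta$ for every $k$. In particular, it does not involve $Z_i$.

All these p-values exceed $2\theta$ with probability at least $1-2\alpha$. Given this, $\mathcal E$ is the acceptance event of a Simes test for independent uniform variables, at level $(m-2)\theta/(1-2\theta)\le\alpha$. Thus, $\operatorname{pr}(\mathcal E)\ge(1-2\alpha)(1-\alpha)>0$.

Outside $\mathcal E$, $R_i$ does not depend on $Z_i$. On $\mathcal E$, it equals 2 if the switch is on and 1 otherwise. By (5) and exchangeability,

$$
\mathrm{FDR}=\alpha(1-1/m)\big[1+E\{I(\mathcal E)\,w_2(c-B)\}\big].
$$

We have $w_2\ge1/4$ on $J=[\bar\Phi^{-1}(3\theta/2),z_1]$. This interval has length at least $\log(3/2)/h(z_1)$, which is of order $(\log m)^{-1/2}$.

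By Chebyshev's inequality, $\operatorname{pr}(\mathcal E,\ |B|\le C\sqrt m)$ is bounded away from zero for a suitable $C=C(\alpha)$. Cover $[-C\sqrt m,C\sqrt m]$ by $O\{(m\log m)^{1/2}\}$ intervals of the form $c-J$. For one of these values of $c$, the expectation above is at least $C'(m\log m)^{-1/2}$, where $C'=C'(\alpha)>0$. Hence, $\mathrm{FDR}>\alpha$ for large $m$.

*Part (ii).* Fix $d\ge2$. Let $\ell=\log(1/\alpha)$ and $g=\lfloor\exp(\ell^{2/3})\rfloor$. Take $g$ groups, each with $d$ true hypotheses and $2\nu$ switches, so that $m=g(d+2\nu)$. Set

$$
Z_i=(2\nu)^{-1/2}\sum_{t=1}^{2\nu}\xi_{it},\qquad B_t=(2\nu)^{1/2}\sum_{i\text{ in the group}}\xi_{it},
$$

where $B_t$ controls the $t$th switch of the group. For $i$ in that group, $B_t-Z_i$ is $N(0,2\nu d-1)$ and is independent of $Z_i$.

The switches of each group form one pair for each tested sign $\epsilon$: $\epsilon=1$ if $\nu=1$, and $\epsilon=\pm1$ if $\nu=2$. The first switch of a pair is on when its variable satisfies $\epsilon B_t>z_1/2$. The second is on when its variable satisfies $\epsilon B_t<z_1-\ell^{1/12}$. Number all pairs $j=1,\dots,\nu g$, and give both switches of pair $j$ the rank $2j+1$.

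For even $l$, at most $l-2$ switches have p-values at most $l\alpha/m$. For $l=2j+1\ge3$, this count reaches $l-1$ exactly when pair $j$ exists and both its switches are on. Suppose that all null p-values other than $P_i$ exceed $\alpha$. Then $R_i=2j+1$ for the largest such $j$, and $R_i=1$ if there is none.

As $\alpha\to0$, we have $m\alpha\to0$ and $z_m\sim z_1\sim(2\ell)^{1/2}$. Moreover, for $j\ge\sqrt g$ and some constant $C>0$,

$$
z_1-z_{2j+1}\ge\log(2j+1)/h(z_1)\ge C\ell^{1/6}.
$$

Fix such a pair $j$, its sign $\epsilon$, a true hypothesis $i$ in its group, and $k\in\{1,2j+1\}$. Given $\epsilon Z_i\ge z_k$, the following hold with probability tending to one, uniformly in these choices.

1. We have $\epsilon Z_i\le z_k+1$, and all other null p-values exceed $\alpha$.
2. The first switches in other groups are off, since $\nu g\,\bar\Phi\{z_1/(2\sqrt{2\nu d})\}\to0$.
3. The first switch of pair $j$ is on. That of the opposite-sign pair in the same group, if present, is off.
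4. The second switch of pair $j$ is on if $k=2j+1$ and off if $k=1$.

On this event, $R_i=k$. Each triple $(i,\epsilon,k)$ therefore contributes $\{1-o(1)\}\theta$ to (5). There are at least $2d(\nu g-\sqrt g)$ such triples, so

$$
\liminf_{\alpha\to0}\mathrm{FDR}^*(\alpha)/\alpha\ge\frac{2d}{d+2\nu}.
$$

Letting $d\to\infty$ completes the proof. ∎

## Appendix C. Additional results

**Lemma 1.** *Let $\Lambda$ be a positive definite diagonal matrix. For finitely many $t$, let $x_t\ne y_t$ be levels of $X$, let $v_t=a_t\mathbf e_{x_t}+a_t'\mathbf e_{y_t}$, and let $\lambda_t\in(0,1)$. There is a population satisfying Assumption 1, with $\tau=0$, such that under stratified block randomization with $\pi=1/2$,*

$$
\Sigma=\Lambda+\sum_tv_tv_t^{\mathrm T},\qquad
\Sigma_{hc}=\Lambda+\sum_t\left(\frac{a_t^2}{1-\lambda_t}\mathbf e_{x_t}\mathbf e_{x_t}^{\mathrm T}+\frac{a_t'^2}{\lambda_t}\mathbf e_{y_t}\mathbf e_{y_t}^{\mathrm T}\right).
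$$

*Proof.* Use two strata $(t,\pm)$ for each $t$ and one stratum for each level, all with the same probability $\varrho$. In the stratum for level $x$, set $X=x$ and $u_{sx}=0$. In stratum $s=(t,\pm)$, let $X=x_t$ with probability $\lambda_t$ and $X=y_t$ otherwise, and set

$$
u_{sx_t}=\pm\kappa_ta_t,\qquad u_{sy_t}=\mp\kappa_ta_t',\qquad \kappa_t^2=2/\{\varrho\lambda_t(1-\lambda_t)\}.
$$

With an independent standard normal $\varepsilon$, define

$$
Y(1)=Y(0)=p_Xu_{SX}/4+(p_X\Lambda_{XX})^{1/2}\varepsilon/2 .
$$

The paired signs give $\mu_{ax}=0$. Hence, these $u_{sx}$ agree with the definition in Section 2, and $\Sigma_{strat}=\Lambda$. Substitution in (6) and (2) gives the result. ∎

**Lemma 2.** *Let $(U,W)$ be a centered Gaussian vector with covariance matrix dominated by the identity, and let $\operatorname{cov}(U)^{-1}=I+M$. Let $F$ be positive and log-convex, with $F(y)=O(e^{|y|^2/3})$. For a standard normal vector $G$ of the same dimension as $W$, and every $u$,*

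$$
E\{F(W)\mid U=u\}\le e^{u^{\mathrm T}Mu/2}\,E\{F(G)\}.
$$

*Proof.* Put $\Omega=I+M$. Write $W=BU+W_0$, where $W_0$ is independent of $U$ and has covariance matrix $C\preceq I$. For any vector $a$,

$$
\begin{aligned}
|u|^2+|a|^2&\ge\operatorname{var}(u^{\mathrm T}U+a^{\mathrm T}W)\\
&=(u+B^{\mathrm T}a)^{\mathrm T}\Omega^{-1}(u+B^{\mathrm T}a)+a^{\mathrm T}Ca\\
&\ge2u^{\mathrm T}(u+B^{\mathrm T}a)-u^{\mathrm T}\Omega u+a^{\mathrm T}Ca .
\end{aligned}
$$

Thus, $a^{\mathrm T}(I-C)a-2a^{\mathrm T}Bu\ge-u^{\mathrm T}Mu$.

The function $g(x)=\log E\{F(W_0+x)\}$ is finite, and it is convex by Hölder's inequality. Let $a$ be a subgradient of $g$ at $Bu$, and let $\xi\sim N(0,I-C)$. Then

$$
E\{F(G)\}=E\{e^{g(\xi)}\}\ge\exp\{g(Bu)-a^{\mathrm T}Bu+a^{\mathrm T}(I-C)a/2\}\ge e^{g(Bu)-u^{\mathrm T}Mu/2}.
$$

Since $e^{g(Bu)}=E\{F(W)\mid U=u\}$, the result follows. ∎

**Lemma 3.** *Let $M$ be a positive semi-definite $2\times2$ matrix with $M_{12}>0$. Put $\Omega=I+M$, $v=M_{11}+M_{22}+2M_{12}$, and $L_a=1-\{(\Omega^{-1})_{aa}\}^{5/3}$. With $\Psi$ as in Section B.2,*

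$$
M_{12}(\det\Omega)^{1/2}\left(\frac1{\Omega_{11}}+\frac1{\Omega_{22}}\right)\Psi(v)\le19(L_1+L_2).
$$

*Proof.* Let $t=\operatorname{tr}M$, so that $2M_{12}=v-t$ and $v/2\le t<v$. Since $\det\Omega\le\Omega_{11}\Omega_{22}$ and $\Omega_{11}\Omega_{22}\ge1+t$, the factor multiplying $\Psi(v)$ is at most

$$
M_{12}\frac{2+t}{(1+t)^{1/2}}\le(v-t)(1+t/4)^{1/2}.
$$

Diagonalizing $M$ shows that $\operatorname{tr}(I-\Omega^{-1})\ge t/(1+t)$. The function $y\mapsto1-(1-y)_+^{5/3}$ is nondecreasing and concave on $[0,\infty)$ and vanishes at zero, so it is subadditive. Together with Bernoulli's inequality, this gives

$$
L_1+L_2\ge1-(1+t)^{-5/3}\ge t/(t+0.6).
$$

The ratio of the two bounds is $(v-t)(1+t/4)^{1/2}(1+0.6/t)$, which is decreasing in $t\in[v/2,v)$. It is therefore at most

$$
\Pi(v)=(0.6+v/2)(1+v/8)^{1/2}.
$$

It remains to show that $\Pi(v)\Psi(v)\le19$. For $l\ge10$, the ratio of consecutive values of $l\log l$ is at most $1.146$. Summing the terms with $l\le9$ and bounding the rest geometrically gives

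$$
\Psi(0)\le14.87+\frac{0.313}{1-1.146e^{-0.63}}<15.7,
$$

$$
\sum_{l\ge6}l\log l\;e^{4/3-0.42l}\le9.92+\frac{1.31}{1-1.146e^{-0.42}}<15.3 .
$$

If $v\le1$, then $\Pi(v)\Psi(v)\le\Pi(1)\Psi(0)\le1.167\times15.7<19$.

If $v\ge1$, we use $\sum_{l=2}^5l\log l<18.3$ and apply $\min(a,b)\le a^{1/3}b^{2/3}$ to the terms with $l\ge6$. This gives

$$
\Psi(v)\le18.3e^{-1.35v}+15.3e^{-0.45v}.
$$

The function $\Pi(v)e^{-1.35v}$ is decreasing and is below $0.303$ at $v=1$. Also, $\Pi(v)e^{-0.45v}\le(0.6+v/2)e^{-0.3875v}$, whose maximum is below $0.76$. Hence,

$$
\Pi(v)\Psi(v)\le18.3\times0.303+15.3\times0.76<19 .
$$

This completes the proof. ∎
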